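# PAC-Bayesian Bounds for All Law-Invariant Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Coherent risk measures are learning objectives that give extra weight to bad outcomes. We prove a PAC-Bayesian bound that holds simultaneously for all law-invariant coherent risk measures and all posteriors. Its error term is the modulus of continuity of the risk measure, at scale $\sqrt{\mathrm{KL}/n}$, in the norm dual to $L^2\log L$. We also prove a lower bound for every such risk measure and every estimator. The two bounds always agree up to a factor $\sqrt{\ln\ln n}$. They agree up to a constant whenever the rate exceeds $\sqrt{\mathrm{KL}/n}$ by a power of a logarithm. This determines which risk measures admit the bound sought by Mhammedi, Guedj and Williamson (2020). The proof rests on a contraction inequality in which the Lipschitz constant of a convex function is replaced by an average of its slope.

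## 1 Introduction

A learner observes i.i.d. copies $X_1,\dots,X_n$ of $X$ and outputs a distribution $\rho$ over hypotheses, whose loss at $x$ is $\ell(\rho,x):=\mathrm E_{h\sim\rho}[\ell(h,x)]$. PAC-Bayesian theory bounds the gap between the true and empirical means of this loss in terms of the divergence of $\rho$ from a prior $\rho_0$ (McAllester, 2003).

In applications concerned with safety, fairness or distribution shift, the mean is often replaced by a coherent risk measure $\mathrm R$ (Artzner et al., 1999). Examples are the conditional value at risk (CVaR) and worst-case means over divergence balls. Mhammedi et al. (2020) set the goal of proving, for any such $\mathrm R$ and a suitable estimator $\widehat{\mathrm R}$, that with high probability
$$\mathrm R[\ell(\rho,X)]\le \widehat{\mathrm R}[\ell(\rho,X)]+\widetilde{\mathcal O}\Big(\sqrt{\mathrm{KL}(\rho\|\rho_0)/n}\Big).\tag{1}$$
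They studied CVaR and proposed the $\varphi$-entropic risk measures as the next case.

There are two obstacles. The risk measure acts *after* the average over $\rho$, so the usual change of measure does not apply. Also, a general $\mathrm R$ reweights the data by unbounded densities, so there is no Lipschitz constant to use in a contraction argument.

**Related Works.** Uniform bounds are known for risks with a Lipschitz or Hölder property (Lee et al., 2020; Leqi et al., 2022). Duchi and Namkoong (2021) treat Cressie–Read balls by combining bounds for one hypothesis with covering numbers. Bartl and Tangpi (2020) obtain polynomial rates for law-invariant risk measures under a regularity condition. Li (2026) studies general $\varphi$-divergences for a single random variable. Atbir et al. (2025) give PAC-Bayesian bounds for entropic risk measures whose densities are constrained to be at most $1/\alpha$.

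Theorem 1 of Mhammedi et al. (2020) cannot be used as stated. Take $\mathcal H=\mathcal X=\{0,1\}$, $\ell(h,x)=\mathbb 1\{h=x\}$ and $\alpha=1/2$, with $X$ and $\rho=\rho_0$ uniform. Its left side is then $1$, while its right side tends to $1/2$. The difficulty is that the maximizing density in its proof depends on $h$.

Our proof borrows three ideas. Running multiplicative weights across all scales on one relative-entropy budget is due to Burstein et al. (2026), who use it for restricted isometries. Approximating level sets outside small exceptional sets follows Haviv and Regev (2017). Chaining by a change of measure follows Audibert and Bousquet (2007). Our lower bound exploits unobserved points, as do those of Auer and Ortner (2007) and Grønlund et al. (2019).

**Contributions.** We attach an explicit modulus $\omega_{\mathrm R}$ to each law-invariant coherent $\mathrm R$. We show that the plug-in estimator has error $\omega_{\mathrm R}(\mathrm{KL}/n)$ up to iterated logarithms, and that no estimator does better. Consequently, (1) holds exactly when events of probability $t$ have risk $\widetilde{\mathcal O}(\sqrt t)$. For $\varphi$-entropic risk measures, this means that $\varphi$ grows at least quadratically up to logarithms.

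**Outline.** Section 2 fixes notation. Section 3 states the upper bound, and Section 4 gives the steps of its proof. Section 5 contains the lower bound and explicit rates, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries

Throughout, $\ell\colon\mathcal H\times\mathcal X\to[0,1]$ is measurable, $P$ is the law of $X$, and $\widehat P_n$ is the empirical distribution. As usual, suprema over posteriors are assumed measurable. The letter $C$ denotes a universal constant that may change from line to line, and $\widetilde{\mathcal O}$ hides powers of logarithms.

For a random variable $W\ge0$, let $W^*(t):=\sup\{u\ge 0:\Pr[W\ge u]\ge t\}$, $t\in(0,1]$, be its nonincreasing quantile function. For $\lambda\ge1$, define
$$L_\lambda(t):=\ln\frac{e\lambda}{t},\qquad \|W\|_{(\lambda)}^2:=\int_0^1W^*(t)^2L_\lambda(t)\,dt .$$
Thus $\|\cdot\|_{(1)}$ is the norm of the space $L^2\log L$. Recall that
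$$\mathrm{CVaR}_\alpha[Z]=\frac1\alpha\int_0^\alpha Z^*=\inf_\mu\Big\{\mu+\frac{\mathrm E[Z-\mu]_+}{\alpha}\Big\}.$$
By Fubini's theorem,
$$\|W\|_{(\lambda)}^2=\ln(e\lambda)\,\mathrm E[W^2]+\int_0^1\mathrm{CVaR}_\alpha[W^2]\,d\alpha.\tag{2}$$
Hence $\|W\|^2_{(\lambda)}$ is at least $\mathrm E[W^2]$, is monotone and subadditive in $W^2$, and is concave in the law of $W$.

**Coherent Risk Measures (CRM).** A CRM is a monotone, subadditive, positively homogeneous and translation equivariant functional on the bounded random variables of a standard atomless probability space. It is *law-invariant* if $\mathrm R[Z]$ depends only on the law of $Z$. In that case there is a set $\mathcal Q$ of nonincreasing probability densities on $(0,1]$ such that, for $Z\geq 0$,
$$\mathrm R[Z]=\sup_{q\in\mathcal Q}\int_0^1q(t)Z^*(t)\,dt\tag{3}$$
(Kusuoka, 2001; Jouini et al., 2006). The plug-in estimator $\widehat{\mathrm R}[\ell(\rho,X)]$ is $\mathrm R$ applied to the law of $\ell(\rho,X)$ under $\widehat P_n$.

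For $\varepsilon\in(0,1]$ and $\lambda\ge1$, we define the *modulus* of $\mathrm R$ by
$$\omega_{\mathrm R}(\varepsilon,\lambda):=\sup\Big\{\mathrm R[Z]\ :\ 0\le Z\le1,\ \int_0^1\frac{Z^*(t)^2}{L_\lambda(t)}\,dt\le\varepsilon\Big\},\tag{4}$$
and we write $\omega_{\mathrm R}(\varepsilon):=\omega_{\mathrm R}(\varepsilon,1)$. A constant $Z$ shows that $\omega_{\mathrm R}(\varepsilon)\ge\sqrt\varepsilon$. Rescaling $Z$ shows that $\omega_{\mathrm R}(\varepsilon)/\sqrt\varepsilon$ is nonincreasing.

## 3 PAC-Bayesian Bound for Coherent Risk Measures

Fix a prior $\rho_0$ and $\delta\in(0,1)$, and let $N:=8\log_2(4n)$. For a posterior $\rho$, put
$$\mathscr K_n:=\mathrm{KL}(\rho\|\rho_0)+\ln\frac N\delta,\qquad \varepsilon:=\min\Big\{1,\frac{\mathscr K_n}n\Big\},\qquad\lambda:=\ln\frac e\varepsilon.\tag{5}$$

**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all posteriors $\rho$ and all law-invariant CRMs $\mathrm R$,*
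$$\big|\mathrm R[\ell(\rho,X)]-\widehat{\mathrm R}[\ell(\rho,X)]\big|\ \le\ C\,\omega_{\mathrm R}(\varepsilon,\lambda).$$
*Moreover, for every $\gamma\in(0,1]$,*
$$\omega_{\mathrm R}(\varepsilon,\lambda)\le\min\Big\{\sqrt{\ln(e\lambda)}\;\omega_{\mathrm R}(\varepsilon),\ \ \frac2{\sqrt\gamma}\big(\omega_{\mathrm R}(\varepsilon)+\lambda^\gamma\sqrt\varepsilon\big)\Big\}.\tag{6}$$

**Discussion of the bound.** No regularity of $\mathrm R$ is assumed, and $\mathrm R$ may be chosen after seeing the data. Theorem 9 shows that an error of order $\omega_{\mathrm R}(K/n)$ is unavoidable among posteriors of divergence at most $K$. For $K\ge\ln(N/\delta)$, the first term in (6) matches this up to the square root of an iterated logarithm. The second matches it up to a constant whenever $\omega_{\mathrm R}(\varepsilon)\gtrsim\sqrt\varepsilon\ln^\gamma(e/\varepsilon)$ for a fixed $\gamma>0$.

Unbounded losses $\ell\ge0$ can be truncated at a fixed level $B$. With $\mathrm R$ extended by (3), monotonicity and sublinearity give
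$$\mathrm R[\ell(\rho,X)]\le\widehat{\mathrm R}[\ell(\rho,X)]+CB\,\omega_{\mathrm R}(\varepsilon,\lambda)+\sup_h\mathrm R\big[[\ell(h,X)-B]_+\big].$$
For $\mathrm{CVaR}_\alpha$ and losses with uniformly sub-Gaussian tails, taking $B$ of order $\sqrt{\ln(en/\alpha)}$ gives an error $\widetilde{\mathcal O}(\sqrt{\mathscr K_n/(\alpha n)})$. Up to logarithms, this is the dependence on $\alpha$ conjectured by Mhammedi et al. (2020).

**A reduction to convex functions of the loss.** Let $\Psi$ be the set of convex, nondecreasing, Lipschitz functions $\psi$ on $[0,1]$ with $\psi(0)=0$. We write $\psi'$ for the left derivative, with $\psi'(0):=0$. Theorem 1 is a consequence of the following inequality.

**Theorem 2.** *With probability at least $1-\delta$, simultaneously for all posteriors $\rho$ and all $\psi\in\Psi$, the variable $Z=\ell(\rho,X)$ satisfies*
$$\big|\mathrm E_P[\psi(Z)]-\mathrm E_{\widehat P_n}[\psi(Z)]\big|\le C\sqrt\varepsilon\,\Big(\|\psi'(Z)\|_{(\lambda),P}+\|\psi'(Z)\|_{(\lambda),\widehat P_n}\Big).$$
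*Here $\varepsilon$ and $\lambda$ are as in (5), and the subscripts indicate the law of $X$.*

The classical contraction principle (Ledoux and Talagrand, 1991) gives a bound of this form with $\sup\psi'$ in place of the norms. Theorem 2 charges only for the slopes that the posterior actually encounters, weighted by how often it encounters them.

## 4 Proof Sketch for Theorem 1

Subsection 4.1 reduces Theorem 1 to Theorem 2. Subsection 4.2 approximates a convex function of the loss by a sum of affine functions with short descriptions. Subsection 4.3 bounds all of these affine functions together.

### 4.1 An Auxiliary Convex Function

The difference of two integrals in (3) is exactly a difference of expectations.

**Lemma 3.** *Let $Z,Z'$ take values in $[0,1]$, and let $q\ge0$ be bounded and nonincreasing on $(0,1]$. There is $\psi\in\Psi$ such that*
$$\int_0^1q\,(Z^*-Z'^*)=\mathrm E[\psi(Z)]-\mathrm E[\psi(Z')],$$
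*and both $\|\psi'(Z)\|_{(\lambda)}$ and $\|\psi'(Z')\|_{(\lambda)}$ are at most $2\|q\|_{(\lambda)}$.*

We apply this to a truncation of $q$. The next lemma chooses the truncation and also computes the modulus.

**Lemma 4.** *Let $\tau$ be the largest $t\in(0,1]$ with $t\le\varepsilon L_\lambda(t)$, and write $\omega=\omega_{\mathrm R}(\varepsilon,\lambda)$. Then*
$$\omega\le\sup_{q\in\mathcal Q}\Big\{\int_0^\tau q+\Big(\varepsilon\int_\tau^1q^2L_\lambda\Big)^{1/2}\Big\}\le2\omega.\tag{7}$$
*If $\tau=1$, then $\omega=1$. Otherwise, for every $q\in\mathcal Q$, the function $\tilde q:=\min\{q,q(\tau)\}$ satisfies $\int(q-\tilde q)\le\omega$ and $\sqrt\varepsilon\,\|\tilde q\|_{(\lambda)}\le\sqrt2\,\omega$.*

### 4.2 An Auxiliary Transcript

For the rest of this section, fix points $x_1,\dots,x_n$ and $K\in[\ln N,n]$, and set $\varepsilon=K/n$ and $\lambda=\ln(e/\varepsilon)$. We regard vectors in $\mathbb R^n$ as random variables under the uniform law on $[n]$. Thus $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, $\|u\|_2^2=\langle u,u\rangle$, and $|A|$ is the *fraction* of indices in $A\subseteq[n]$. Products of vectors are coordinatewise. Write $f_\rho:=(\ell(\rho,x_i))_i$.

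Let $T$ be the least integer $T\geq1$ with $4^{-T}\le\varepsilon$, so that $T\le\lambda$. Let $\mathcal J:=\{j\in\mathbb Z:n^{-1/2}\le2^j\le n^{1/2}\}$, which has at most $N-1$ elements.

A *transcript* has stages $k=1,\dots,T$. Stage $k$ consists of:

- a finite list of *moves* $(a,i)\in(\mathbb Z\setminus\{0\})\times[n]$;
- two nondecreasing sequences $(u_{j,k})_{j\in\mathcal J}$ and $(m_{j,k})_{j\in\mathcal J}$ in $2^{-k}\mathbb Z\cap[0,1]$.

Start from $\nu=\rho_0$. A move $(a,i)$ at stage $k$ multiplies $\nu(dh)$ by $\exp(4a2^{-k}\ell(h,x_i))$ and renormalizes. Let $g_k$ be $f_\nu$ at the end of stage $k$, with $g_0=f_{\rho_0}$. Put $A_{j,0}:=\emptyset$, and for $k\ge1$ let
$$A_{j,k}:=\{g_k>u_{j,k}\},\qquad E_{j,k}:=A_{j,k}\,\triangle\,A_{j,k-1}.$$
The set $A_{j,k}$ will estimate where the loss exceeds the $j$-th kink of a piecewise linear convex function. The resulting slope estimate and affine correction are
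$$w_k:=\sum_j2^j\mathbb 1_{A_{j,k}},\qquad \Lambda_k(f):=\sum_j2^j\big(\mathbb 1_{A_{j,k}}-\mathbb 1_{A_{j,k-1}}\big)(f-m_{j,k}).$$
Both $w_k-w_{k-1}$ and $\Lambda_k(f)$ vanish outside $B_k:=\bigcup_jE_{j,k}$. Finally, define
$$W_k:=\max\{w_k,w_{k-1}\}\mathbb 1_{B_k},\qquad\Gamma_k:=\|W_k\|_{(1)}+2^k\|\Lambda_k(g_k)\|_2,$$
$$\mathcal C_k:=\big\{\rho:\ \|W_l(f_\rho-g_l)\|_2\le2^{1-l}\|W_l\|_{(1)}\text{ for all }1\le l\le k\big\}.$$
Every object with index $k$ depends only on the first $k$ stages.

We put a prior $\Pi$ on transcripts. Each list of moves is generated by independent draws, equal to $(a,i)$ with probability $2^{-|a|-2}/n$ and to "stop" with probability $1/2$. The sequences $u$ and $m$ are uniform and independent. For a law $Q$ on transcripts, $Q_k$ denotes the law of the first $k$ stages.

**Lemma 5.** *If $\mathrm{KL}(\rho\|\rho_0)\le K$, the moves can be chosen at random so that the following hold.*

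**(I)** *The errors $e_k:=2^k|f_\rho-g_k|$, $0\le k\le T$, always satisfy*
$$|\{e_k>a\}|\le2\exp(-a^2)\ \text{ for integers }a\ge1,\qquad\|We_k\|_2\le2\|W\|_{(1)}\ \text{ for all }W\ge0.\tag{8}$$
*In particular, $\rho\in\mathcal C_T$.*

**(II)** *For any choice of $u,m$ independent of the moves, the law $Q$ of the transcript satisfies $\sum_k4^{-k}\mathrm{KL}(Q_k\|\Pi_k)\le6K$.*

The next lemma exploits the fact that, apart from rare errors, an index enters or leaves $A_{j,k}$ at no more than three stages.

**Lemma 6.** *Let $f=f_\rho$, with moves as in Lemma 5. Let $(\mu_j)_{j\in\mathcal J}$ be nondecreasing in $[0,1]$, put $t_j:=|\{f>\mu_j\}|$, and suppose that*
$$\sum_{j:\,t_j>0}4^jt_jL_\lambda(t_j)\le2.\tag{9}$$
*Then there are a deterministic $u$ and a random $m$, independent of the moves, such that always*
$$\sum_k\Gamma_k^2\le C\qquad\text{and}\qquad\Big\|\sum_j2^j[f-\mu_j]_+-\mathrm E_m\sum_k\Lambda_k(f)\Big\|_2\le C\sqrt\varepsilon.$$

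### 4.3 Combining the Stages by a Change of Measure

Let $\sigma\in\{-1,1\}^n$ be uniform. Bounding each $\langle\sigma,\Lambda_k(f_\rho)\rangle$ separately would spend the divergence of $\rho$ once per stage. The following lemma spends it only once.

**Lemma 7.** *To each initial segment $v$ of a transcript one can attach a function $\xi_v\ge0$ of $\sigma$, with $\mathrm E_\sigma[\exp(\xi_v^2)]\le2$, such that the following holds. For every $\sigma$, every transcript with initial segments $v_1,\dots,v_T$, and every $\rho\in\mathcal C_T$ with $\mathrm{KL}(\rho\|\rho_0)\le K$,*
$$\Big\langle\sigma,\sum_k\Lambda_k(f_\rho)\Big\rangle\le\sqrt\varepsilon\Big(1+\frac12\sum_k\Gamma_k^2\Big)+\frac{16}{\sqrt n}\sum_k2^{-k}\Gamma_k\,\xi_{v_k}.$$

We average this inequality over the random transcript and apply the Donsker–Varadhan formula on the space of transcripts. This gives the contraction inequality.

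**Theorem 8.** *There is a universal $C_0$ such that, with probability at least $1-e^{-K}$ over $\sigma$,*
$$\langle\sigma,\psi(f_\rho)\rangle\le C_0\sqrt\varepsilon\,\|\psi'(f_\rho)\|_{(\lambda)}$$
*for all $\psi\in\Psi$ and all $\rho$ with $\mathrm{KL}(\rho\|\rho_0)\le K$.*

Theorem 2 follows by symmetrization and a union bound over $K$.

## 5 Lower Bounds and New Rates

The next theorem applies to each risk measure individually.

**Theorem 9.** *For every $n$ there are finite sets $\mathcal X,\mathcal H$, a $\{0,1\}$-valued loss and a prior $\rho_0$ with the following property. Let $\mathrm R$ be any law-invariant CRM, let $K\in[1,n]$, and put $\Delta:=\omega_{\mathrm R}(K/n)/2560$.*

**(I)** *For some $P$, with probability at least $3/4$, there is $\rho$ with $\mathrm{KL}(\rho\|\rho_0)\le K$ and*
$$\mathrm R[\ell(\rho,X)]\ge\widehat{\mathrm R}[\ell(\rho,X)]+\Delta.$$

**(II)** *For every estimator $\widetilde{\mathrm R}(\rho;X_{1:n})$, there is $P$ such that, with probability at least $3/8$,*
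$$\sup_{\rho:\ \mathrm{KL}(\rho\|\rho_0)\le K}\big|\mathrm R[\ell(\rho,X)]-\widetilde{\mathrm R}(\rho;X_{1:n})\big|\ge\Delta/2.$$

Theorems 1 and 9 reduce (1) to a question about $\omega_{\mathrm R}$. Let $\Phi_{\mathrm R}(t):=\sup_{q\in\mathcal Q}\int_0^tq$ be the risk of the indicator of an event of probability $t$. This is the fundamental function of $\mathrm R$ (see Fröhlich and Williamson, 2024). The $\varphi$-entropic risk measure at level $c$ is given by (3), with $\mathcal Q$ the nonincreasing densities satisfying $\int\varphi(q)\le c$ (Ahmadi-Javid, 2012).

**Corollary 10.** *As $\varepsilon\to0$ and $t\to0$:*

**(I)** *$\omega_{\mathrm R}(\varepsilon)\to0$ if and only if $\Phi_{\mathrm R}(t)\to0$.*

**(II)** *$\omega_{\mathrm R}(\varepsilon)=\widetilde{\mathcal O}(\sqrt\varepsilon)$ if and only if $\Phi_{\mathrm R}(t)=\widetilde{\mathcal O}(\sqrt t)$.*

**(III)** *$\omega_{\mathrm R}(\varepsilon)=\mathcal O(\sqrt\varepsilon)$ if and only if $\mathcal Q$ is bounded in $L^2\log L$.*

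**(IV)** *Let $\varphi\colon[0,\infty)\to[0,\infty]$ be convex and finite near $1$, with $\varphi(1)=0$, and let $c>0$. The $\varphi$-entropic risk measure satisfies the conditions in (II) if and only if, for some $b>0$, $\varphi(x)\ge x^2/\ln^bx$ for all large $x$.*

Thus the plug-in estimator satisfies (1), uniformly over learning problems, exactly when the conditions in (II) hold. When they fail, no estimator has that accuracy.

The table gives some explicit rates. Constants may depend on $c$ and $r$, but not on $\alpha$.

| Risk measure | Order of $\omega_{\mathrm R}(\varepsilon)$ |
|---|---|
| $\mathrm{CVaR}_\alpha$ | $\min\{1,\sqrt{\varepsilon\ln(e/\alpha)/\alpha}\}$ |
| Cressie–Read ball $\int q^r\le1+c$, $r>2$ | $\sqrt\varepsilon$ |
| $\chi^2$ ball ($r=2$) | $\sqrt{\varepsilon\ln(e/\varepsilon)}$ |
| Spectral risk with $q(t)=1/(2\sqrt t)$ | $\sqrt\varepsilon\,\ln(e/\varepsilon)$ |
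| Cressie–Read ball, $1<r<2$ | $(\varepsilon\ln(e/\varepsilon))^{1-1/r}$ |
| Entropic value at risk, $\int q\ln q\le c$ | $1/\ln(e/\varepsilon)$ |

In the last four rows, Theorems 1 and 9 match up to constants. The third and fourth rows both have $\Phi_{\mathrm R}(t)\asymp\sqrt t$, so the order of the fundamental function does not determine the exact rate.

## 6 Conclusion and Future Work

We identified the PAC-Bayesian rate of every law-invariant CRM up to iterated logarithms, and characterized those for which (1) holds. We do not know whether $\omega_{\mathrm R}(\varepsilon,\lambda)$ can always be replaced by $\omega_{\mathrm R}(\varepsilon)$ in Theorem 1. By (6), this matters only for rates very close to $\sqrt\varepsilon$. Our constants are not optimized, and our bound does not improve when the empirical risk is small. Both points deserve attention before it is used as a numerical certificate.

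## A Proofs

We use four standard results.

- **Donsker–Varadhan.** $\mathrm E_\rho[F]\le\mathrm{KL}(\rho\|\nu)+\ln\mathrm E_\nu[e^F]$ for $F$ bounded below.
- **Hardy–Littlewood.** $\mathrm E[VW]\le\int_0^1V^*W^*$ for $V,W\ge0$.
- **Information projection** (Csiszár, 1975, Theorems 2.1 and 2.2). Let $\mathcal C$ be convex and closed in total variation, and suppose it contains a distribution of finite divergence from $\nu$. Then some $\bar\rho\in\mathcal C$ satisfies $\mathrm{KL}(\rho\|\nu)\ge\mathrm{KL}(\rho\|\bar\rho)+\mathrm{KL}(\bar\rho\|\nu)$ for all $\rho\in\mathcal C$.
- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $G$ is convex and $M$-Lipschitz for the Euclidean norm, and $\sigma$ is a uniform sign vector, then $\Pr[G(\sigma)>\mathrm E G(\sigma)+s]\le\exp(-s^2/(8M^2))$ for $s\geq0$.

### A.1 Proof of Lemma 3

Let $S(u)=\Pr[Z\ge u]$, $S'(u)=\Pr[Z'\ge u]$, $q(0)=\sup q$ and $g(t)=\int_0^tq$. Define
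$$w(u):=\int_0^1q\big(sS(u)+(1-s)S'(u)\big)\,ds,\qquad\psi(u):=\int_0^uw.$$
The function $w$ is nonnegative, bounded and nondecreasing, so $\psi\in\Psi$ and $\psi'\le w$. By Fubini's theorem,
$$\int q\,(Z^*-Z'^*)=\int_0^1\big(g(S)-g(S')\big)\,du=\int_0^1w\,(S-S')\,du=\mathrm E[\psi(Z)]-\mathrm E[\psi(Z')].$$
Since $S(Z^*(t))\ge t$, we have $w(Z^*(t))\le\int_0^1q(st)\,ds$. A change of variables gives $\|q(s\,\cdot)\|_{(\lambda)}^2\le\|q\|^2_{(\lambda)}/s$, because $L_\lambda$ is decreasing. Minkowski's inequality now yields $\|\psi'(Z)\|_{(\lambda)}\le2\|q\|_{(\lambda)}$. The same argument applies to $Z'$. ∎

### A.2 Proof of Lemma 4

Write $L=L_\lambda$. Call a nonincreasing $z\colon(0,1]\to[0,1]$ *feasible* if $\int z^2/L\le\varepsilon$. The first inequality in (7) follows by using $z\le1$ on $(0,\tau]$ and Cauchy–Schwarz on $(\tau,1]$.

The function $\mathbb 1_{(0,\tau]}$ is feasible, so $\int_0^\tau q\le\omega$. This settles the case $\tau=1$ and shows that $\int(q-\tilde q)\le\omega$.

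Now suppose $\tau<1$, so that $\tau=\varepsilon L(\tau)$. Put
$$I^2:=\tau q(\tau)^2L(\tau)+\int_\tau^1q^2L.$$
If $I>0$, let $z(t):=\sqrt\varepsilon\,q(t\vee\tau)L(t\vee\tau)/I$. This function is nonincreasing and satisfies $\int z^2/L\le\varepsilon$. It is also bounded by $\sqrt{\varepsilon L(\tau)/\tau}=1$, so it is feasible. Hence $\omega\ge\int qz\ge\sqrt\varepsilon\,I$, which also holds trivially if $I=0$. This proves the second inequality in (7).

Finally, $\int_0^\tau L\le2\tau L(\tau)$ gives $\|\tilde q\|^2_{(\lambda)}\le2I^2$. ∎

### A.3 Proof of Lemma 5

At stage $k$, with current distribution $\nu$, consider for each integer $a\ne0$ the set
$$I_a:=\big\{i:\ \mathrm{sign}(a)\,(f_\rho-f_\nu)_i>|a|2^{-k}\big\}.$$
If $|I_a|\le\exp(-a^2)$ for all $a$, end the stage. Otherwise choose, by a fixed rule, an $a$ with $|I_a|>\exp(-a^2)$. Draw $i$ uniformly from $I_a$, make the move $(a,i)$, and repeat.

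Put $\eta=4a2^{-k}$. By Hoeffding's lemma, the move changes $\mathrm{KL}(\rho\|\nu)$ by
$$\ln\mathrm E_{h\sim\nu}\big[e^{\eta\ell(h,x_i)}\big]-\eta(f_\rho)_i\le-\eta(f_\rho-f_\nu)_i+\frac{\eta^2}8\le-2a^24^{-k}.$$
Since the divergence is nonnegative, every stage ends. If $M_k$ is the sum of $a^2$ over the moves of stage $k$, then always $\sum_k4^{-k}M_k\le K/2$.

**(I)** For $k\ge1$, the first bound in (8) follows from the stopping rule. For $k=0$, it follows from $e_0\le1$. Taking $a=\lceil\sqrt{L_1(t)}\rceil$ gives $e_k^*(t)\le2\sqrt{L_1(t)}$. The Hardy–Littlewood inequality then gives the second bound.

**(II)** We compare conditional probabilities under $Q$ and $\Pi$. For a move, their ratio is at most $2^{|a|+2}\exp(a^2)\le\exp(4a^2)$. For a stop it is $2$. A nondecreasing sequence at stage $k$ is determined by the multiplicities of the $2^k$ nonzero grid values, so there are at most $N^{2^k}$ such sequences. Hence, always,
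$$\ln\frac{dQ_k}{d\Pi_k}\le\sum_{l\le k}\big(4M_l+1+2^{l+1}\ln N\big).$$
Multiplying by $4^{-k}$ and summing over $k$ gives at most $\frac43(2K+\frac13+2\ln N)\le6K$. ∎

### A.4 Proof of Lemma 6

Let $U$ be uniform on $[0,1)$ and set $m_{j,k}:=2^{-k}\lfloor2^k\mu_j+U\rfloor$. Then $\mathrm E[m_{j,k}]=\mu_j$ and $|m_{j,k}-\mu_j|\le2^{-k}$.

If $t_j=0$, put $u_{j,k}:=1$. For such $j$, both $A_{j,k}$ and $\{f>\mu_j\}$ are empty, so we ignore these indices below. If $t_j>0$, put
$$a_j:=\Big\lceil\sqrt{L_\lambda(t_j)}\Big\rceil,\qquad u_{j,k}:=\min\big\{1,\ 2^{-k}(\lceil2^k\mu_j\rceil+2a_j)\big\}.$$
The sequences $a_j$, $u_{j,k}$ and $m_{j,k}$ are nondecreasing in $j$. For $0\le k\le T$,
$$g_k-\mu_j>2a_j2^{-k}\ \text{ on }A_{j,k},\qquad g_k-\mu_j\le3a_j2^{-k}\ \text{ off }A_{j,k}.\tag{10}$$

**Counting changes.** Let $F_{j,k}:=\{e_k>a_j\}$. By (8), $|F_{j,k}|\le t_j/\lambda$. If $i\in E_{j,k}\setminus(F_{j,k}\cup F_{j,k-1})$, then (10) at stages $k$ and $k-1$ gives
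$$a_j<2^k(f_i-\mu_j)\le8a_j.$$
This requires $f_i>\mu_j$ and holds for at most three values of $k$. Since $T\le\lambda$,
$$\sum_k|E_{j,k}|\le5t_j.\tag{11}$$
For a set $E$ with $|E|=s$, the inequality $\ln(ex)\le x$ at $x=t_j/(\lambda s)$ gives
$$\|\mathbb 1_E\|_{(1)}^2=s\ln(e^2/s)\le sL_\lambda(t_j)+t_j/\lambda.\tag{12}$$
Combining (9), (11) and (12) with $a_j^2\le4L_\lambda(t_j)$, we obtain
$$\sum_{j,k}4^j\Big(\|\mathbb 1_{E_{j,k}}\|^2_{(1)}+a_j^2|E_{j,k}|\Big)\le C.\tag{13}$$

**Bounding the slopes.** For $i\in B_k$, let $j$ be the largest index with $i\in A_{j,k}\cup A_{j,k-1}$. The sets are nested in $j$, so $i$ cannot lie in both. Thus $i\in E_{j,k}$ and $(W_k)_i\le2^{j+1}$. It follows that $W_k^2\le4\sum_j4^j\mathbb 1_{E_{j,k}}$. Subadditivity in (2) and the bound (13) give $\sum_k\|W_k\|^2_{(1)}\le C$.

**Bounding the offsets.** On $E_{j,k}$, (10) shows that one of $g_k,g_{k-1}$ exceeds $\mu_j$ and the other is at most $\mu_j+6a_j2^{-k}$. Therefore
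$$2^k|g_k-m_{j,k}|\le e_k+2e_{k-1}+7a_j\quad\text{on }E_{j,k}.$$
For nonnegative nondecreasing $b_j$ and any set of indices, we have $(\sum2^jb_j)^2\le4\sum4^jb_j^2$. Applying this at each coordinate gives
$$4^k\|\Lambda_k(g_k)\|_2^2\le4\sum_j4^j\big\|(e_k+2e_{k-1}+7a_j)\mathbb 1_{E_{j,k}}\big\|_2^2.$$
By (8) and (13), the sum over $k$ is at most $C$. Hence $\sum_k\Gamma_k^2\le C$.

**Bounding the remainder.** The sets $A_{j,k}$ do not depend on $m$, so the sum over stages telescopes:
$$\mathrm E_m\sum_k\Lambda_k(f)=\sum_j2^j\mathbb 1_{A_{j,T}}(f-\mu_j).$$
The remainder is therefore $\sum_j2^j|f-\mu_j|\mathbb 1_{E_j}$, where $E_j:=A_{j,T}\,\triangle\,\{f>\mu_j\}$. By (10), $E_j\subseteq\{f>\mu_j\}\cup F_{j,T}$, so $|E_j|\le2t_j$. Also by (10), $2^T|f-\mu_j|\le e_T+3a_j$ on $E_j$. Arguing as for the offsets, and using (8), (12) and (9), the squared norm of the remainder is at most
$$4^{1-T}\sum_j4^j\big\|(e_T+3a_j)\mathbb 1_{E_j}\big\|_2^2\le C4^{-T}\le C\varepsilon.\qquad∎$$

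### A.5 Proof of Lemma 7

Let $\beta:=1/\sqrt{nK}$, and define
$$O_k(\rho):=\Big\langle\sigma,\sum_{l\le k}\Lambda_l(f_\rho)\Big\rangle-\beta\,\mathrm{KL}(\rho\|\rho_0),\qquad V_k:=\sup_{\rho\in\mathcal C_k}O_k(\rho).$$
Here $\mathcal C_0$ contains all distributions, so $V_0=0$. Note that $\sum_{l\le k}\Lambda_l(f)-w_kf$ does not depend on $f$.

Fix a segment $v$ of length $k$. If $\mathcal C_k$ contains no distribution of finite divergence from $\rho_0$, the segment is irrelevant and we set $\xi_v=0$. If $\Gamma_k=0$, then $B_k=\emptyset$ and $V_k=V_{k-1}$, and we again set $\xi_v=0$.

Otherwise write $B=B_k$ and condition on the signs outside $B$. Up to an additive constant, the function
$$F(\rho):=\langle\sigma,\mathbb 1_{B^c}w_{k-1}f_\rho\rangle-\beta\,\mathrm{KL}(\rho\|\rho_0)$$
equals $-\beta\,\mathrm{KL}(\rho\|\nu)$ for an exponential tilt $\nu$ of $\rho_0$. The set $\mathcal C_k$ is convex and closed in total variation. The information projection $\bar\rho$ of $\nu$ onto $\mathcal C_k$ therefore satisfies
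$$F(\rho)\le F(\bar\rho)-\beta\,\mathrm{KL}(\rho\|\bar\rho)\qquad\text{for all }\rho\in\mathcal C_k.$$
The distribution $\bar\rho$ does not depend on the signs in $B$. Since $\bar\rho\in\mathcal C_{k-1}$, we have $O_{k-1}(\bar\rho)\le V_{k-1}$. Hence
$$V_k-V_{k-1}\le G:=\sup_{\rho\in\mathcal C_k}\big\{\langle\sigma,y_\rho\rangle-\beta\,\mathrm{KL}(\rho\|\bar\rho)\big\},$$
where
$$\begin{aligned}y_\rho&:=\Lambda_k(f_\rho)+\mathbb 1_Bw_{k-1}(f_\rho-f_{\bar\rho})\\&\phantom{:}=\Lambda_k(g_k)+\mathbb 1_Bw_k(f_\rho-g_k)-\mathbb 1_Bw_{k-1}(f_{\bar\rho}-g_k).\end{aligned}$$
The vector $y_\rho$ is supported on $B$. By the definition of $\mathcal C_k$, it satisfies $\|y_\rho\|_2\le4\cdot2^{-k}\Gamma_k$. So $G$ is a convex function of the signs in $B$, with Euclidean Lipschitz constant at most $M:=4\cdot2^{-k}\Gamma_k/\sqrt n$.

The part of $y_\rho$ that does not depend on $\rho$ contributes zero to the conditional mean of $G$. The Donsker–Varadhan formula, Jensen's inequality and $\cosh x\le e^{x^2/2}$ then give
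$$\mathrm E[G]\le\beta\ln\mathrm E_{h\sim\bar\rho}\,\mathrm E_\sigma\exp\Big(\frac1{\beta n}\sum_{i\in B}\sigma_i(w_k)_i\,\ell(h,x_i)\Big)\le\frac{\|W_k\|_2^2}{2\beta n}\le\frac{\sqrt\varepsilon}2\Gamma_k^2.$$
Define
$$\xi_v:=\frac1{4M}\Big[V_k-V_{k-1}-\frac{\sqrt\varepsilon}2\Gamma_k^2\Big]_+.$$
Convex concentration gives $\Pr[\xi_v>s]\le\exp(-2s^2)$, conditionally and hence unconditionally. Thus $\mathrm E[\exp(\xi_v^2)]\le2$.

For $\rho$ as in the statement, $\langle\sigma,\sum_k\Lambda_k(f_\rho)\rangle\le V_T+\beta K$, and $\beta K=\sqrt\varepsilon$. Summing the increments $V_k-V_{k-1}$ completes the proof. ∎

### A.6 Proof of Theorem 8

By Markov's inequality, with probability at least $1-e^{-K}$,
$$\sum_{k=1}^T2^{-k}\,\mathrm E_{v\sim\Pi_k}\big[\exp(\xi_v^2)\big]\le2e^K.$$
Fix such a $\sigma$. Let $\mathrm{KL}(\rho\|\rho_0)\le K$ and $f=f_\rho$, and let $(\mu_j)$ satisfy the hypotheses of Lemma 6. Let $Q$ be the law of the transcript from Lemmas 5 and 6.

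The Donsker–Varadhan formula gives $\mathrm E_Q[\xi_{v_k}^2]\le\mathrm{KL}(Q_k\|\Pi_k)+K+k+1$. By Lemma 5, it follows that $\mathrm E_Q\sum_k4^{-k}\xi_{v_k}^2\le CK$. Now average Lemma 7 over $Q$ and apply Cauchy–Schwarz to its last term. The two conclusions of Lemma 6 yield
$$\Big\langle\sigma,\sum_{j\in\mathcal J}2^j[f-\mu_j]_+\Big\rangle\le C\sqrt\varepsilon.\tag{14}$$

Let $\psi\in\Psi$. Since $0\le\psi\le\psi'$, the claim is trivial if $\psi'(f)=0$. Otherwise rescale so that $\|\psi'(f)\|_{(\lambda)}=1$, which implies $\psi'(f_i)\le\sqrt n$ for all $i$. With $\mu(b):=\inf(\{x:\psi'(x)>b\}\cup\{1\})$, we have
$$\psi(x)=\int_0^\infty[x-\mu(b)]_+\,db=\int_1^2\sum_{j\in\mathbb Z}2^j[x-\mu(s2^j)]_+\,ds.$$
Fix $s$ and put $\mu_j=\mu(s2^j)$. If $f_i>\mu_j$, then $\psi'(f_i)>2^j$. So the terms with $2^j>\sqrt n$ vanish at every $f_i$. The terms with $2^j<n^{-1/2}$ sum to at most $2/\sqrt n\le2\sqrt\varepsilon$. The remaining terms satisfy (9), because $tL_\lambda(t)\le\int_0^tL_\lambda$ and hence
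$$\sum_j4^jt_jL_\lambda(t_j)\le\int_0^1\sum_j4^j\,\mathbb 1\{\psi'(f)^*(t)>2^j\}\,L_\lambda(t)\,dt\le\frac43.$$
Apply (14) and integrate over $s$. ∎

### A.7 Proof of Theorem 2

First fix $K\in[\ln N,n]$, with $\varepsilon=K/n$ and $\lambda=\ln(e/\varepsilon)$. Let $\widehat P_n'$ be the empirical law of an independent sample $X'_{1:n}$. Given $(\rho,\psi)$, let $a$, $a_n$, $a_n'$ and $\bar a$ denote $\|\psi'(Z)\|_{(\lambda)}$ under $P$, $\widehat P_n$, $\widehat P'_n$ and $(\widehat P_n+\widehat P_n')/2$, respectively. The properties following (2) give
$$\tfrac12(a_n^2+a_n'^2)\le\bar a^2\le a_n^2+a_n'^2,\qquad\mathrm E[a_n'^2]\le a^2.$$
Also $\mathrm{Var}_P[\psi(Z)]\le a^2$, since $0\le\psi\le\psi'$. By the inequalities of Markov and Chebyshev, for each fixed $(\rho,\psi)$, with probability at least $1/2$,
$$a_n'\le2a\quad\text{and}\quad\big|\mathrm E_P[\psi(Z)]-\mathrm E_{\widehat P'_n}[\psi(Z)]\big|\le2a/\sqrt n.\tag{15}$$

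Let $\mathcal B_K$ be the event that some $(\rho,\psi)$ with $\mathrm{KL}(\rho\|\rho_0)\le K$ satisfies
$$\big|\mathrm E_P[\psi(Z)]-\mathrm E_{\widehat P_n}[\psi(Z)]\big|>(4C_0+2)\sqrt\varepsilon\,(a+a_n).$$
If that pair also satisfies (15), then $\bar a\le2(a+a_n)$, and so
$$\Big|\frac1n\sum_{i=1}^n\big(\psi(\ell(\rho,X_i))-\psi(\ell(\rho,X_i'))\big)\Big|>2C_0\sqrt\varepsilon\,\bar a.\tag{16}$$
Hence $\Pr[\mathcal B_K]$ is at most twice the probability that some admissible pair satisfies (16).

Swapping $X_i$ and $X_i'$ leaves $\bar a$ unchanged. We may therefore insert independent signs into the sum in (16) without changing this probability. Condition on both samples, and apply Theorem 8 to each with $\sigma$ and with $-\sigma$. Except with probability $4e^{-K}$, the signed sum has absolute value at most $C_0\sqrt\varepsilon(a_n+a_n')\le2C_0\sqrt\varepsilon\,\bar a$. Thus $\Pr[\mathcal B_K]\le8e^{-K}$.

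Take a union bound over those $K=\ln(N/\delta)+i$, $i=0,1,\dots$, that are at most $n$. The total failure probability is at most $13\delta/N\le\delta$.

If $\mathscr K_n\le n$, choose $i=\lfloor\mathrm{KL}(\rho\|\rho_0)\rfloor$, so that $\mathrm{KL}(\rho\|\rho_0)\le K\le\mathscr K_n$. The claim follows because $\varepsilon\mapsto\varepsilon L_{\ln(e/\varepsilon)}(t)$ is nondecreasing on $(0,1]$. If $\mathscr K_n>n$, it follows directly from $0\le\psi\le\psi'$. ∎

### A.8 Proof of Theorem 1

Work on the event of Theorem 2, which does not depend on $\mathrm R$. Let $Z$ and $Z'$ have the laws of $\ell(\rho,X)$ under $P$ and $\widehat P_n$, and use the notation of Lemma 4. If $\tau=1$, then $\omega=1$ and the bound is trivial. Otherwise, apply Lemma 3 to $\tilde q$ and then Theorem 2. For every $q\in\mathcal Q$,
$$\Big|\int q\,(Z^*-Z'^*)\Big|\le\int(q-\tilde q)+C\sqrt\varepsilon\,\|\tilde q\|_{(\lambda)}\le C\omega.$$
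The first claim follows from (3).

For (6), let $z$ be feasible for $(\varepsilon,\lambda)$. Since $L_\lambda\le\ln(e\lambda)L_1$, the function $z/\sqrt{\ln(e\lambda)}$ is feasible for $(\varepsilon,1)$. This gives the first bound.

Next, for any $s\in(0,1]$, monotonicity and the constraint restricted to $(s/2,s]$ give
$$z\le z\mathbb 1_{(0,s]}+z(s),\qquad z(s)^2\le2\varepsilon L_\lambda(s/2)/s.\tag{17}$$
Take $s=\lambda^{-\gamma}$. On $(0,s]$ we have $L_\lambda\le2L_1/\gamma$, so $\sqrt{\gamma/2}\,z\mathbb 1_{(0,s]}$ is feasible for $(\varepsilon,1)$. Also $L_\lambda(s/2)\le2+2\ln\lambda\le2\lambda^\gamma/\gamma$, so $z(s)\le2\lambda^\gamma\sqrt{\varepsilon/\gamma}$. This gives the second bound. ∎

### A.9 Proof of Theorem 9

**Construction.** Let $J$ be the least $j\ge1$ with $n4^{-j}\le j$. For $1\le j\le J$, put
$$s_j:=\lceil n4^{-j}/j\rceil,\qquad d_j:=40\cdot2^js_j.$$
Then $s_J=1$, and $s_j\le2n4^{-j}/j$ for $j<J$. Let $\mathcal X$ consist of $J$ disjoint pools of sizes $d_j+s_j$, together with one extra point. Let $\mathcal H=\{0,1\}^{\mathcal X}$ and $\ell(h,x)=h(x)$, and let $\rho_0$ be uniform.

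A *selection* $D=(D_j)_j$ consists of $s_j$ points from each pool $j$. The law $P_D$ gives mass zero to $D_j$. It gives each other point of pool $j$ the mass
$$p_j:=\frac{2^{-j}}{d_j}=\frac{4^{-j}}{40s_j}\le\frac j{40n}.$$
The extra point has mass $2^{-J}$.

**Posteriors.** Choose $Z$ admissible in (4) for $(K/n,1)$, with $\mathrm R[Z]\ge\omega_{\mathrm R}(K/n)/2$. Put $z_j:=Z^*(4^{-j})$ for $j<J$, and $z_J:=1$. On $(4^{-j-1},4^{-j}]$ we have $L_1\le4j$, so $\sum_{j<J}4^{-j}z_j^2/j\le6K/n$.

Under $\rho_D$, let the coordinates of $h$ be independent, with mean $\frac12+z_j/8$ on $D_j$ and $\frac12$ elsewhere. A coin with mean $\frac12+\theta$ has divergence at most $4\theta^2$ from a fair coin. Hence
$$\mathrm{KL}(\rho_D\|\rho_0)\le\frac1{16}\sum_js_jz_j^2\le\frac{12K+1}{16}\le K.$$

**Risks.** Under $P_D$, the risk of $\rho_D$ is $\frac12$. Let $D'$ be a selection disjoint from $D$. Under $P_D$, the variable $Y:=\ell(\rho_{D'},X)-\frac12$ is nonnegative and equals $z_j/8$ on a set of mass $4^{-j}/40$.

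Given $t\in(0,1]$, take the largest $j\le J$ with $t\le4^{1-j}$. Then $Y^*(t/160)\ge z_j/8\ge Z^*(t)/8$. For every $q\in\mathcal Q$, it follows that
$$\int qY^*\ge\frac1{160}\int_0^1q(t/160)\,Y^*(t/160)\,dt\ge\frac1{1280}\int qZ^*.$$
So the risk of $\rho_{D'}$ under $P_D$ is at least $\frac12+\Delta$.

**Unobserved points.** A point of mass $p_j$ is missed by the sample with probability $(1-p_j)^n\ge e^{-2np_j}\ge2^{-j/2}$. The number of missed points of positive mass in pool $j$ therefore has mean at least $40\cdot2^{j/2}s_j$. Its variance is at most its mean, since the indicators are negatively correlated. By Chebyshev's inequality, it is smaller than $s_j$ with probability at most $2^{-j/2}/10$.

Let $\mathcal E$ be the event that every pool $j$ has at least $2s_j$ unobserved points, counting those of $D_j$. Summing over $j$ gives $\Pr[\mathcal E]\ge3/4$.

**(I)** On $\mathcal E$, choose an unobserved selection $D'$ disjoint from $D$. Every empirical loss of $\rho_{D'}$ equals $\frac12$, while its risk is at least $\frac12+\Delta$.

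**(II)** Draw $D$ uniformly, and then draw the sample from $P_D$. On $\mathcal E$, draw $D'$ uniformly among unobserved selections disjoint from $D$.

Given the sample, $D$ is uniform among unobserved selections, because they all have the same likelihood. The event $\mathcal E$ depends only on the sample, so on $\mathcal E$ the pair $(D,D')$ is conditionally exchangeable. Hence $\widetilde{\mathrm R}(\rho_{D'};X_{1:n})\le\widetilde{\mathrm R}(\rho_D;X_{1:n})$ with conditional probability at least $1/2$. In that case, one of the two estimates has error at least $\Delta/2$. This has overall probability at least $3/8$, so the claim holds for some fixed $D$. ∎

### A.10 Proof of Corollary 10 and the Table

Take $\lambda=1$ in Lemma 4. Then $\tau=\varepsilon\ln(e/\tau)$, so $\frac12\varepsilon\ln(e/\varepsilon)\le\tau\le\varepsilon\ln(e/\varepsilon)$. Since $q(t)\le\Phi_{\mathrm R}(t)/t$, Lemma 4 and its proof give
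$$\Phi_{\mathrm R}(\tau)\le\omega_{\mathrm R}(\varepsilon)\le\Phi_{\mathrm R}(\tau)+\Big(\varepsilon\int_\tau^1\frac{\Phi_{\mathrm R}(t)^2}{t^2}L_1(t)\,dt\Big)^{1/2}.\tag{18}$$
This proves (II) and the "only if" part of (I). For the converse in (I), (17) gives $\limsup_{\varepsilon\to0}\omega_{\mathrm R}(\varepsilon)\le\Phi_{\mathrm R}(s)$ for every $s$.

For (III), Cauchy–Schwarz gives $\omega_{\mathrm R}(\varepsilon)\le\sqrt\varepsilon\sup_q\|q\|_{(1)}$. For the converse, divide (7) by $\sqrt\varepsilon$ and let $\varepsilon\to0$.

For (IV), Jensen's inequality shows that $\Phi_{\mathrm R}(t)$ is the supremum of $tx$ over $x\in[1,1/t]$ subject to
$$t\varphi(x)+(1-t)\,\varphi\Big(\frac{1-tx}{1-t}\Big)\le c.$$
Under the growth condition, every large feasible $x$ has $x^2\le c\ln^b(1/t)/t$, so $\Phi_{\mathrm R}(t)=\widetilde{\mathcal O}(\sqrt t)$.

If the growth condition fails, then for every $b>0$ there are arbitrarily large $x$ with $\varphi(x)<x^2/\ln^bx$. Take $t=c\ln^bx/(2x^2)$. Since $tx\to0$ and $\varphi$ is continuous at $1$, the constraint holds for large such $x$. Then $\Phi_{\mathrm R}(t)^2/t\ge\frac c2\ln^bx$, with $\ln x\ge\frac12\ln(1/t)$. As $b$ is arbitrary, the conditions in (II) fail.

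It remains to verify the table.

- For CVaR, the upper bound is $\min\{1,\sqrt\varepsilon\|q\|_{(1)}\}$ with $q=\mathbb 1_{(0,\alpha]}/\alpha$. The lower bound comes from the feasible function $\min\{1,\sqrt{\varepsilon L_1(\alpha)/\alpha}\}\mathbb 1_{(0,\alpha]}$.
- The case $r>2$ follows from (III) and Hölder's inequality. The spectral example follows directly from (7).
- For $1<r\le2$, Hölder's inequality gives $\Phi_{\mathrm R}(t)\lesssim t^{1-1/r}$. The densities $1-\theta+(\theta/t)\mathbb 1_{(0,t]}$, with $\theta$ a small multiple of $t^{1-1/r}$, attain this order. For $r<2$, apply (18). For $r=2$, apply (7) with $\int_\tau^1q^2L_1\le(1+c)L_1(\tau)$.
- For the entropic value at risk, data processing gives $\Phi_{\mathrm R}(t)\ln(1/t)\le c+\ln2$. The same densities with $\theta=\min\{1,c\}/L_1(t)$ are admissible by convexity. Hence $\Phi_{\mathrm R}\asymp1/L_1$, and (18) gives the stated rate. ∎
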